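# A short proof of consistency for high-dimensional covariance estimation via directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Rütimann and Bühlmann that the PC-DAG estimator of a sparse high-dimensional concentration matrix is consistent in the entrywise maximum norm. Both stages of the estimator depend on the data only through inverses of small submatrices of the sample covariance matrix. One inequality for such inverses, obtained from a chi-square tail bound by polarization, controls both stages. In particular, consistency of the PC-algorithm is proved along the way and need not be quoted.

## 1 Introduction

When the number of variables exceeds the sample size, the concentration matrix $\Sigma^{-1}$ cannot be estimated by inverting the sample covariance matrix. Rütimann and Bühlmann [9] proposed to learn a sparse directed acyclic graph (DAG) with the PC-algorithm [10] and then to fit the Gaussian model of this graph. Their main result [9, Th. 4.1] states that the resulting PC-DAG estimator is consistent, uniformly over the entries of $\Sigma^{-1}$.

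The original proof has two separate parts. For the graph, it quotes the consistency theorem of Kalisch and Bühlmann [5], which rests on Hotelling's analysis of the density of a sample correlation, Fisher's reduction of partial to ordinary correlations, and a Taylor expansion of the z-transform. For the fit, it derives one tail bound for regression coefficients and another for reciprocal residual variances, and carries both through a sum of triple products.

The proof presented here replaces all of these estimates by one lemma. Partial correlations are normalized entries of inverses of small covariance submatrices, and the fitted concentration matrix is a signed sum of such inverses. It therefore suffices to bound the entries of one inverse, and this reduces to the tail of a chi-square variable.

The ingredients are known. The signed sum is given by Ben-David and Rajaratnam [2, Prop. 5.1], as an analogue of the formula for decomposable graphs in [6]. Banerjee and Ghosal [1] use the latter for banded matrices with bounded eigenvalues, and they count the summands that meet a given row as we do. The union bound over the tests of the PC-algorithm follows [5]. Harris and Drton [4] pass from inverse submatrices to partial correlations, but their perturbation bound loses a factor of the degree and involves smallest eigenvalues, so it does not cover the assumptions of [9]. The chi-square law we use is classical [8, Th. 3.2.12], and polarization is a standard device for sample covariances, see e.g. [3]. Our contribution is to apply polarization directly to the inverses, which avoids these losses and serves both stages at once.

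Section 2 fixes the terminology and Section 3 describes the estimator. The theorem is stated and proved in Section 4 and discussed in Section 5. The Appendix contains the proof of the lemma.

## 2 Graph terminology and graphical models

### 2.1 Graphs

Let $G$ be a DAG on $V=\{1,\dots,p\}$. We write $pa(k)$ for the parents of a vertex $k$ and $fa(k)=pa(k)\cup\{k\}$ for its family. The *skeleton* of $G$ is the underlying undirected graph. A *v-structure* is a triple $i\to k\leftarrow j$ with $i$ and $j$ non-adjacent.

Two DAGs are *equivalent* if they have the same d-separations. This happens exactly when they have the same skeleton and v-structures [11]. The CPDAG of an equivalence class is its skeleton, with an edge directed whenever all members of the class agree on the direction.

### 2.2 Gaussian graphical models

Let $X\sim\mathcal N_p(0,\Sigma)$ with $\Sigma$ positive definite. Its law is *Markov* with respect to $G$ if every d-separation gives a conditional independence. Equivalently, the density factorizes as $\prod_k f(x_k\mid x_{pa(k)})$ [6, Th. 3.27]. The law is *faithful* to $G$ if there are no further conditional independences. With both properties, the partial correlation $\rho_{i,j|K}$ vanishes if and only if $K$ d-separates $i$ and $j$.

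For $S\subseteq V$, let $\Omega^S$ be the $p\times p$ matrix which equals $(\Sigma_{S,S})^{-1}$ on $S\times S$ and is zero elsewhere, with $\Omega^\emptyset=0$. For distinct $i,j\in S$ we have the standard formulae [6, Sec. 5.1]

$$
\Omega^S_{ii}=\frac1{\operatorname{Var}(X_i\mid X_{S\setminus i})},\qquad
\rho_{i,j|S\setminus\{i,j\}}=-\frac{\Omega^S_{ij}}{\sqrt{\Omega^S_{ii}\,\Omega^S_{jj}}}. \tag{1}
$$

## 3 Covariance estimation based on DAGs

The data are $n$ independent copies $X^{(1)},\dots,X^{(n)}$ of $X$, and

$$
\hat\Sigma=n^{-1}\sum_{t=1}^n(X^{(t)}-\bar X)(X^{(t)}-\bar X)^T .
$$

Almost surely, $\hat\Sigma_{S,S}$ is positive definite whenever $|S|<n$. A hat, as in $\hat\Omega^S$ or $\hat\rho_{i,j|K}$, indicates that $\Sigma$ has been replaced by $\hat\Sigma$.

### 3.1 Estimation for a given DAG

Let the law of $X$ be Markov with respect to a DAG $G$ whose families have fewer than $n$ elements. Define $A_k\in\mathbb R^p$ to equal $1$ at $k$, to equal $-(\Sigma_{pa(k),pa(k)})^{-1}\Sigma_{pa(k),k}$ on $pa(k)$, and to vanish elsewhere. Put $s_k=A_k^T\Sigma A_k=\operatorname{Var}(X_k\mid X_{pa(k)})$. The factorization of the density gives $\Sigma^{-1}=\sum_kA_kA_k^T/s_k$, and the estimator of [9, formula (7)] is

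$$
\hat\Sigma_G^{-1}=\sum_{k=1}^p\hat A_k\hat A_k^T/\hat s_k .
$$

The formula for the inverse of a partitioned matrix reads $\Omega^{fa(k)}=\Omega^{pa(k)}+A_kA_k^T/s_k$, and it holds equally with hats. Hence

$$
\hat\Sigma_G^{-1}-\Sigma^{-1}=\sum_{k=1}^p\big(\hat\Omega^{fa(k)}-\Omega^{fa(k)}\big)-\sum_{k=1}^p\big(\hat\Omega^{pa(k)}-\Omega^{pa(k)}\big). \tag{2}
$$

*Equivalent DAGs give the same estimate*, because they define the same model and $\hat\Sigma_G^{-1}$ is its unique maximum likelihood estimate. Indeed, the concentration matrices in the model are $\Theta=\sum_ku_ku_k^T/t_k$, where $t_k>0$ and $u_k$ is supported on $fa(k)$ with $k$th entry $1$. The likelihood criterion

$$
\operatorname{tr}(\Theta\hat\Sigma)-\log\det\Theta=\sum_k\big(u_k^T\hat\Sigma u_k/t_k+\log t_k\big)
$$

is minimized term by term, uniquely at the least squares values $u_k=\hat A_k$, $t_k=\hat s_k$.

### 3.2 Inferring the DAG

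The PC-algorithm starts from the complete undirected graph and runs through the levels $l=0,1,2,\dots$. At level $l$, it tests each ordered adjacent pair $(i,j)$ for independence given the sets $K$ of $l$ current neighbors of $i$ other than $j$. Independence is accepted if

$$
\sqrt{n-|K|-3}\;\operatorname{artanh}|\hat\rho_{i,j|K}|\le\Phi^{-1}(1-\alpha/2), \tag{3}
$$

where $\operatorname{artanh}$ is Fisher's z-transform and $\Phi$ is the standard normal distribution function. The edge is then deleted and $K$ is recorded. The search ends when no sets of the required size remain.

Next, each path $i-k-j$ with $i,j$ non-adjacent becomes a v-structure if $k$ is not in the set recorded for $i,j$. Finally Meek's rules are applied. They turn the skeleton and v-structures of a DAG into its CPDAG [7].

We use the following deterministic property, see [10, Th. 5.1] and [4, Th. 1].

**(P)** *Let $G$ have maximal degree $q$. Suppose that for all $i,j$ and $|K|\le q$, (3) holds exactly when $K$ d-separates $i$ and $j$ in $G$. Then the algorithm returns the CPDAG of $G$.*

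To see this, note that no edge of $G$ is deleted up to level $q$. Two non-adjacent vertices are d-separated by the parents of one of them, so every other edge is deleted by level $q$. No larger sets then remain to be tested, and the skeleton is correct. For a path $i-k-j$ with $i,j$ non-adjacent, a set d-separating $i$ and $j$ omits $k$ exactly when $i\to k\leftarrow j$. So the v-structures are correct too.

The *PC-DAG estimator* is $\hat\Sigma^{-1}_{\hat G}$, where $\hat G$ is any DAG in the class described by the output. The choice of $\hat G$ may be random and may depend on the data. If the algorithm does not return a valid CPDAG, the estimator may be defined arbitrarily.

## 4 Consistency

The model now depends on $n$. The assumptions are those of [9], with constants that do not depend on $n$.

* **(A)** The observations are i.i.d. $\mathcal N_{p_n}(0,\Sigma_n)$, and this law is Markov and faithful with respect to a DAG $G_n$.
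* **(B)** $\operatorname{Var}(X_i)\le\sigma^2<\infty$ for every $i$.
* **(C)** $p_n=O(n^a)$, where $0\le a<\infty$.
* **(D)** The maximal degree of $G_n$ is $q_n=O(n^{1/2-b})$, where $0<b\le1/2$.
* **(E)** Every non-zero partial correlation satisfies $c_n\le|\rho_{i,j|K}|\le M<1$, where $c_n>0$, $c_n^{-1}=O(n^d)$ and $0<d<1/4+b/2$.
* **(F)** There is $r>0$ such that, in every DAG equivalent to $G_n$ and for all $k$ and $j\in pa(k)$,
$$\operatorname{Var}(X_j\mid X_{pa(k)\setminus j})\ge r,\qquad \operatorname{Var}(X_k\mid X_{pa(k)})\ge r.$$

We call a set $S\subseteq V$ *$\delta$-accurate* if

$$
|\hat\Omega^S_{ij}-\Omega^S_{ij}|\le\delta\sqrt{\Omega^S_{ii}\,\Omega^S_{jj}}\qquad\text{for all }i,j\in S. \tag{4}
$$

The following lemma is the only probabilistic estimate we need. It holds for Gaussian data with any positive definite $\Sigma$.

**Lemma 4.1.** *Let $0<\delta\le1$ and $|S|\le n\delta/4$. Then $S$ is $\delta$-accurate with probability at least $1-4|S|^2\exp(-n\delta^2/128)$.*

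The short proof is in the Appendix. Applying the lemma twice gives the theorem of Rütimann and Bühlmann.

**Theorem 4.1.** *Assume (A)–(F), and run the PC-algorithm with $\alpha_n=2(1-\Phi(n^{1/2}c_n/2))$. Then*

$$
\max_{i,j}\big|(\hat\Sigma^{-1}_{\hat G}-\Sigma_n^{-1})_{ij}\big|\xrightarrow{P}0\qquad(n\to\infty).
$$

*Proof.* Write $p=p_n$ and $q=q_n$, and let $n$ be large.

*Step 1: the graph.* Put $c=\min(c_n,1)$ and $\delta=c/8$. By (C)–(E), $n\delta^2$ is at least of order $n^{1-2d}$, while $(q+4)\log p=O(n^{1/2-b}\log n)$ and $1/2-b<1-2d$. The same comparison of exponents gives $q+2\le n\delta/4$. There are at most $p^{q+2}$ non-empty sets of size at most $q+2$. By Lemma 4.1, all of them are $\delta$-accurate outside an event of probability at most

$$
4p^{q+4}\exp(-n\delta^2/128)\to0 .
$$

Suppose they are, and consider a test with $|K|\le q$. Formulae (1) and (4) for $S=K\cup\{i,j\}$ give

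$$
\frac{|\rho_{i,j|K}|-\delta}{1+\delta}\le|\hat\rho_{i,j|K}|\le\frac{|\rho_{i,j|K}|+\delta}{1-\delta}.
$$

The right-hand side of (3) equals $\sqrt n\,c_n/2$.

* If $\rho_{i,j|K}=0$, then $|\hat\rho_{i,j|K}|\le c/7$. Since $\operatorname{artanh}x\le2x$ on $[0,1/2]$, the left-hand side of (3) is at most $2\sqrt n\,c/7$. The test accepts.
* If $\rho_{i,j|K}\ne0$, then $c=c_n\le|\rho_{i,j|K}|$ and $|\hat\rho_{i,j|K}|\ge7c_n/9$. Since $\operatorname{artanh}x\ge x$ and $q+3\le n/2$, the left-hand side of (3) is at least $\sqrt{n/2}\cdot7c_n/9>\sqrt n\,c_n/2$. The test rejects.

By (A) and (P), $\hat G$ is then equivalent to $G_n$. Thus, by Section 3.1, $\hat\Sigma^{-1}_{\hat G}=\hat\Sigma^{-1}_{G_n}$ with probability tending to one.

*Step 2: the fit.* Consider the $2p$ sets $pa(k)$ and $fa(k)$ of the fixed DAG $G_n$. For $j\in pa(k)$, assumptions (E) and (F) give

$$
\operatorname{Var}(X_j\mid X_{fa(k)\setminus j})=\big(1-\rho^2_{j,k|pa(k)\setminus j}\big)\operatorname{Var}(X_j\mid X_{pa(k)\setminus j})\ge(1-M^2)\,r. \tag{5}
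$$

By (1), (5) and (F), for each of these sets $S$ the diagonal entries of $\Omega^S$ are at most $L=1/((1-M^2)r)$.

Now take $\delta=\sqrt{128(3a+1)\log(n)/n}$. Then $\delta\le1$, and $q+1\le n\delta/4$ by (D). By Lemma 4.1 and (C), all $2p$ sets are $\delta$-accurate outside an event of probability at most $8p^3n^{-3a-1}\to0$. In that case, every entry of every summand in (2) has absolute value at most $L\delta$.

A vertex $i$ lies in $fa(k)$ only if $k$ is $i$ or a child of $i$. So at most $2(q+1)$ summands in (2) have a non-zero $i$th row, and

$$
\max_{i,j}\big|(\hat\Sigma^{-1}_{G_n}-\Sigma_n^{-1})_{ij}\big|\le2(q+1)L\delta=O\big(n^{-b}\sqrt{\log n}\big)\to0 .
$$

Together with Step 1, this proves the theorem. $\square$

## 5 Summary and Discussion

We have derived the consistency of the PC-DAG estimator, including that of its graph selection stage, from one inequality for inverses of sample covariance submatrices. The argument also displays the rate $O_P\big((q_n+1)\sqrt{\log(n)/n}\big)$.

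The proof needs less than (A)–(F). It does not use (B), and it uses (F) for a single DAG. Alternatively, one can keep (B) and drop the bound $M$ in (E). That bound enters only in (5), where (B) and (F) give instead

$$
1-\rho^2_{j,k|pa(k)\setminus j}=\frac{\operatorname{Var}(X_k\mid X_{pa(k)})}{\operatorname{Var}(X_k\mid X_{pa(k)\setminus j})}\ge\frac r{\sigma^2}.
$$

With this change, Step 2 also proves [9, Lemma 4.1], the result for a known DAG, under its original assumptions.

Finally, it is remarked in [9] that the estimate varies slightly with the DAG chosen from the equivalence class. Section 3.1 shows that for the plug-in estimator defined there, the choice has no effect.

## Appendix

### A Proof of Lemma 4.1

Let $m=|S|\ge1$. We work in $\mathbb R^S$ and write $\Omega=(\Sigma_{S,S})^{-1}$, $\hat\Omega=(\hat\Sigma_{S,S})^{-1}$ and $\Delta=\hat\Omega-\Omega$. For a fixed vector $v\ne0$,

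$$
Y=n\,\frac{v^T\Omega v}{v^T\hat\Omega v}\sim\chi^2_{n-m}.
$$

Indeed, $Y$ is unchanged when $X_S$ and $v$ are multiplied by the same invertible matrix, so we may assume that $v$ is the first unit vector. Then $n/\hat\Omega_{11}$ is the residual sum of squares in the regression of the first coordinate on the other $m-1$ and an intercept, and $1/\Omega_{11}$ is the error variance. Their ratio is $\chi^2_{n-m}$ given the regressors, and hence unconditionally.

For $|\lambda|\le1/4$ we have

$$
\mathbb E\,e^{\lambda(Y-n+m)}=\Big(\frac{e^{-\lambda}}{\sqrt{1-2\lambda}}\Big)^{n-m}\le e^{2n\lambda^2}.
$$

Markov's inequality with $\lambda=\pm\delta/16$ shows that $|Y-n+m|\le n\delta/4$ outside an event of probability at most $2\exp(-n\delta^2/128)$. As $m\le n\delta/4$, we then have $|Y-n|\le n\delta/2$ and $Y\ge n/2$. Thus $|n/Y-1|\le\delta$, that is,

$$
|v^T\Delta v|\le\delta\,v^T\Omega v. \tag{6}
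$$

For $v=0$, (6) is trivial.

Given $i,j\in S$, put $u=e_i/\sqrt{\Omega_{ii}}$ and $w=e_j/\sqrt{\Omega_{jj}}$, where $e_i,e_j$ are the coordinate vectors. If (6) holds for $u+w$ and $u-w$, then

$$
4\,|u^T\Delta w|=\big|(u+w)^T\Delta(u+w)-(u-w)^T\Delta(u-w)\big|\le2\delta\,(u^T\Omega u+w^T\Omega w)=4\delta .
$$

This is (4) for the pair $i,j$. A union bound over these at most $2m^2$ non-random vectors proves the lemma. $\square$
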